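# Uniformity of Metropolis–Hastings Rerandomization: A Short Proof by Invariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference under rerandomization rests on drawing the treatment assignment uniformly from the assignments that balance the covariates. Lu, Zhang and Zhu (2026) obtain such draws from a pair-switching Metropolis–Hastings chain followed by a rejection step. They prove exact uniformity for stationary candidates, and uniformity within total variation distance $\epsilon$ for a single chain with a finite burn-in and finitely spaced checks. Their finite-time proof controls, by induction, the law of the chain after every possible number of rejections. We give a proof that needs none of these conditional laws. A sampler started from the target distribution returns the target distribution exactly, so the error of any other start is bounded by the discrepancy at the first check. This one inequality yields both uniformity theorems, with the original hypotheses and constants. It also gives an error bound for every burn-in and every spacing.

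## 1 Introduction

A completely randomized experiment can leave the treatment and control groups far apart in their covariates. Rerandomization prevents this by discarding assignments whose Mahalanobis distance exceeds a threshold (Morgan and Rubin, 2012). The retained assignment is uniform over the acceptable set, and the asymptotic theory of the design is built on that fact (Li et al., 2018; Wang and Li, 2022).

Strict thresholds make independent redrawing expensive. Searches based on pair switching (Krieger et al., 2019; Zhu and Liu, 2023) or on gradients (Ribeiro Junior, 2026) are faster, but their output need not be uniform. Lu, Zhang and Zhu (2026), hereafter LZZ, run a pair-switching chain with a known stationary distribution and cancel its bias with a rejection step. Their Theorem 3.1 identifies the stationary distribution. Their main guarantee, uniformity of the output, comes in two forms: Theorem 3.2 treats stationary candidates, and Theorem A.3 treats a single chain checked at finite intervals.

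The finite-time form carries the difficulty. Each rejection reveals information about the current state and so pushes the conditional law of the chain away from stationarity. LZZ handle this with two nonlinear reweighting operators and four lemmas. The lemmas bound the gain from mixing, bound the loss from a rejection, construct a $\chi^2$-ball preserved by the two together, and transfer the resulting estimate through the final acceptance. An induction over the checks completes their proof, which is the only earlier one we know of.

Our contribution is to replace this analysis with a comparison of two runs. One run is the actual sampler. The other starts from the uniform distribution on the acceptable set. A cancellation in one linear equation shows that the second run has exactly uniform output, however slowly the chain mixes. From the first check onward the two runs follow the same rules, so their outputs are at least as close as the states they present to that check. The reweighting operators, the induction and three of the four lemmas drop out. Only the usual spectral mixing bound remains, and we prove it too.

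The invariance behind the second run is known. It is a form of the classical description of a Markov chain watched on a subset (Aldous and Fill, 2002, Section 2.7.1). Andral et al. (2024, Proposition 1) prove it for randomized acceptance by the same first-step computation that we give below. What we add is its use to bound the error of the first accepted assignment, and the resulting short proof of the guarantees of LZZ.

Section 2 fixes notation and Section 3 states the results. Section 4 works out a four-unit example, which shows why exact uniformity requires stationary candidates, and Section 5 concludes. Appendix A contains the complete proof. Appendix B adds a result on the non-lazy chain, and Appendix C discusses further related work.

## 2 Preliminaries

### 2.1 Classical Rerandomization

Of $n$ units, $n_t\ge2$ receive treatment and $n_c=n-n_t\ge 2$ receive control. Let $\mathcal W$ be the set of vectors in $\{0,1\}^n$ with $n_t$ ones. The imbalance of $w\in\mathcal W$ is

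$$
M(w)=\frac{n_tn_c}{n}\,(\overline{X}_t-\overline{X}_c)^\top S_{XX}^{-1}(\overline{X}_t-\overline{X}_c),
$$

where $\overline X_t$ and $\overline X_c$ are the covariate means of the two groups and $S_{XX}$ is the sample covariance matrix of the covariates. For a threshold $a$, put

$$
\mathcal W_a=\{w\in\mathcal W:M(w)\le a\},\qquad U=\mathrm{Unif}(\mathcal W_a),\qquad \mu_0=\mathrm{Unif}(\mathcal W).
$$

We assume that $\mathcal W_a$ is nonempty and that $M>0$ on $\mathcal W$. Both assumptions are implicit in LZZ, whose target and stationary distributions are otherwise undefined. No other property of $M$ is used.

### 2.2 Distances Between Distributions

Distributions on $\mathcal W$ are row vectors, and $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Fix a temperature $T>0$ and define

$$
\pi(w)=\frac{M(w)^{-1/T}}{Z},\qquad Z=\sum_{v\in\mathcal W}M(v)^{-1/T}.
$$

We write $\chi(\mu)$ for the square root of the $\chi^2$-divergence of $\mu$ from $\pi$:

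$$
\chi(\mu)^2=\sum_w\frac{(\mu(w)-\pi(w))^2}{\pi(w)}=\sum_w\frac{\mu(w)^2}{\pi(w)}-1 .
$$

## 3 Method

### 3.1 Stationary Distribution of the Chain

Two assignments are *neighbors*, written $w\sim v$, if they differ by exchanging one treated unit with one control unit. The pair-switching chain has transition probabilities

$$
Q(w,v)=\frac1{n_tn_c}\min\left\{1,\left(\frac{M(w)}{M(v)}\right)^{1/T}\right\}\qquad(w\sim v),
$$

and it stays at $w$ with the remaining probability. Its lazy version is $Q_{\rm lazy}=(I+Q)/2$. The first statement combines Theorem 3.1 of LZZ with the standard rate of convergence.

**Theorem 3.1.** *Let $P$ be $Q$ or $Q_{\rm lazy}$. Then $\pi P=\pi$, the eigenvalue $1$ is simple, and the other eigenvalues are real with largest modulus $\lambda(P)<1$. For every distribution $\mu$ and every integer $t\ge0$,*

$$
d_{TV}(\mu P^t,\pi)\le\tfrac12\,\lambda(P)^t\,\chi(\mu). \tag{1}
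$$

*In particular, $\pi$ is the limiting distribution and the only stationary distribution.*

### 3.2 Rejection Sampling

To *check* an assignment $w$ is to accept it, using fresh randomness, with probability

$$
h(w)=\mathbb 1\{w\in\mathcal W_a\}\,\bigl(M(w)/a\bigr)^{1/T}.
$$

Let $H$ be the diagonal matrix with entries $h(w)$, and let $p_*=\sum_w\pi(w)h(w)\in(0,1]$. The product $\pi(w)h(w)$ equals $a^{-1/T}/Z$ on $\mathcal W_a$ and vanishes elsewhere. Hence

$$
\pi H=p_*U. \tag{2}
$$

Both uniformity theorems concern instances of the following procedure.

> **Algorithm 1: Rejection Sampling Along a Chain**
>
> **Input:** a distribution $\mu$ and a transition matrix $K$ on $\mathcal W$.
>
> 1. Draw $W$ from $\mu$.
> 2. Replace $W$ with a draw from $K(W,\cdot)$.
> 3. Check $W$. If it is rejected, return to step 2.
>
> **Output:** $W_{\rm out}=W$.

The next theorem says that the error is no larger than the discrepancy at the first check between this run and a run started from $U$.

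**Theorem 3.2.** *If $K$ is irreducible and $\pi K=\pi$, then Algorithm 1 stops almost surely, and*

$$
d_{TV}\bigl(\mathrm{Law}(W_{\rm out}),U\bigr)\le d_{TV}(\mu K,\,UK). \tag{3}
$$

When the candidates are independent draws from $\pi$, the right side of (3) is zero. This gives the first uniformity theorem.

**Corollary 3.3** (Theorem 3.2 of LZZ). *Suppose that independent candidates are checked until one is accepted. If they have law $\pi$, the output has law exactly $U$. If they have law $\mu_0Q^N$, the law of the output tends to $U$ as $N\to\infty$.*

LZZ word their theorem for candidates produced by $N$ steps of the chain. Their proof takes the candidates from $\pi$, and their introduction describes the guarantee as asymptotic in the number of steps. Corollary 3.3 states both of these readings. Section 4 shows that exact uniformity can fail for every finite $N$.

### 3.3 Single-Chain Implementation

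The *single-chain sampler* starts from $\mu_0$ and runs a kernel $P$ without restarting. Given a burn-in $L\ge0$ and a spacing $s\ge1$, it checks the state at times $L+s,\ L+2s,\dots$ and returns the first state accepted. This is the schedule analyzed in Appendix A.3 of LZZ. It is Algorithm 1 with $\mu=\mu_0P^L$ and $K=P^s$.

To state their conditions, let $\gamma=1-\lambda(Q_{\rm lazy})$. This is the spectral gap of the lazy chain, since its eigenvalues are nonnegative. Let $\rho=\chi(\mu_0)$. For $\epsilon\in(0,1)$, put

$$
\delta=\frac{\epsilon p_*}{2(1+\epsilon)},\qquad q=1-p_*-2\delta,\qquad R=\sqrt{\frac{q^{-2}-1}{1-(1-\gamma)^{2s}q^{-2}}}.
$$

Here $R$ is their radius $R_{\rm blk}(s,\delta)$, which is well defined under condition (ii) below.

**Theorem 3.4.**

*(a) Let $P$ be $Q$ or $Q_{\rm lazy}$, and let $\lambda=\lambda(P)$. For all $L\ge0$ and $s\ge1$, the single-chain sampler stops almost surely, and*

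$$
d_{TV}\bigl(\mathrm{Law}(W_{\rm out}),U\bigr)\le\frac{\lambda^s}{2}\left(\lambda^L\rho+\frac1{\sqrt{p_*}}\right). \tag{4}
$$

*(b)* (Theorem A.3 of LZZ) *Let $P=Q_{\rm lazy}$, and suppose that*

$$
\text{(i)}\ \ L\ge\frac1\gamma\log\frac\rho R,\qquad
\text{(ii)}\ \ (1-\gamma)^s<q,\qquad
\text{(iii)}\ \ (1-\gamma)^sR\le2\delta .
$$

*Then $d_{TV}(\mathrm{Law}(W_{\rm out}),U)\le\epsilon/(1+\epsilon)<\epsilon$.*

The quantities $\delta$, $q$ and $R$ serve only to match the statement of LZZ. By (4), it is enough to have $\lambda^L\rho\le1/\sqrt{p_*}$ and $\lambda^s\le\epsilon\sqrt{p_*}$. All proofs are in Appendix A.

## 4 An Exact Example

**Setup.** Take $n=4$, $n_t=2$, $T=1$, $a=2$, and one covariate with values $(4,0,1,1)$, so that $S_{XX}=3$. Let $B$ consist of the two assignments that treat $\{1,2\}$ or $\{3,4\}$. Then $M=1/3$ on $B$ and $M=4/3$ on the other four assignments. All six are acceptable, so $U(B)=1/3$.

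**Law of a candidate.** From $B$, every proposal leads outside $B$, and the chain makes the move with probability $1/4$. From outside $B$, two of the four proposals lead into $B$, and the chain always makes these moves. Thus $b_N=(\mu_0Q^N)(B)$ satisfies $b_0=1/3$ and $b_{N+1}=\frac34b_N+\frac12(1-b_N)$. It follows that $b_N=(2-4^{-N})/3$.

**Law of the output.** A check succeeds with probability $1/6$ on $B$ and $2/3$ elsewhere. With independent candidates from $\mu_0Q^N$, the output lies in $B$ with probability

$$
\frac{b_N}{b_N+4(1-b_N)}=\frac13\cdot\frac{2-4^{-N}}{2+4^{-N}}<\frac13 .
$$

The limit in Corollary 3.3 therefore cannot be replaced with equality at a finite $N$.

## 5 Conclusion and Discussion

Rejections do distort the conditional law of the chain, but the analysis of the output need not follow that distortion. A run started from the target undergoes rejections too, and its output is still exactly uniform. Comparing with that run reduces both uniformity theorems to ordinary mixing of the chain.

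The comparison also works with mixing estimates other than the spectral one. By convexity, the right side of (3) is at most

$$
\max_{w,v}\,d_{TV}\bigl(K(w,\cdot),K(v,\cdot)\bigr).
$$

So if $s$ steps bring every starting state within $\epsilon/2$ of $\pi$, the single-chain sampler has error at most $\epsilon$. This holds without burn-in and regardless of how small $p_*$ is.

Two questions remain outside our results, as they are outside the theorems of LZZ. We do not estimate $\gamma$ in terms of the covariates. Nor do we give a guarantee for their practical algorithm PSRSRR, which performs a check after each successful switch instead of at fixed times.

## References

- D. Aldous and J. A. Fill (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.
- C. Andral, R. Douc, H. Marival and C. P. Robert (2024). The importance Markov chain. *Stochastic Processes and their Applications* 171. arXiv:2207.08271.
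- P. Diaconis and D. Stroock (1991). Geometric bounds for eigenvalues of Markov chains. *Annals of Applied Probability* 1, 36–61.
- R. Douc, A. Durmus, A. Enfroy and J. Olsson (2022). Boost your favorite Markov chain Monte Carlo sampler using Kac's theorem: the Kick-Kac teleportation algorithm. arXiv:2201.05002.
- M. Kac (1947). On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society* 53, 1002–1010.
- A. M. Krieger, D. Azriel and A. Kapelner (2019). Nearly random designs with greatly improved balance. *Biometrika* 106, 695–701.
- D. A. Levin and Y. Peres (2017). *Markov Chains and Mixing Times*, second edition. American Mathematical Society.
- X. Li, P. Ding and D. B. Rubin (2018). Asymptotic theory of rerandomization in treatment–control experiments. *Proceedings of the National Academy of Sciences* 115, 9157–9162.
- J. S. Liu (1996). Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Statistics and Computing* 6, 113–119.
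- J. Lu, T. Zhang and K. Zhu (2026). Fast rerandomization for balancing covariates in randomized experiments: a Metropolis–Hastings framework. arXiv:2602.07613.
- K. L. Morgan and D. B. Rubin (2012). Rerandomization to improve covariate balance in experiments. *Annals of Statistics* 40, 1263–1282.
- A. C. H. Ribeiro Junior (2026). Langevin-gradient rerandomization. arXiv:2604.07524.
- Y. Wang and X. Li (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Annals of Statistics* 50, 3439–3465.
- K. Zhu and H. Liu (2023). Pair-switching rerandomization. *Biometrics* 79, 2127–2142.

## A Technical Proofs

### A.1 Proof of Theorem 3.1

This is the textbook argument for reversible chains. For $w\sim v$, the quantity

$$
\pi(w)Q(w,v)=\frac{\min\{\pi(w),\pi(v)\}}{n_tn_c}
$$

is positive and symmetric in $w$ and $v$. Hence $\pi P=\pi$, and $\sigma\mapsto\sigma P$ is self-adjoint for the inner product $\sum_w\sigma(w)\tau(w)/\pi(w)$. In particular, $P$ is diagonalizable with real eigenvalues.

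**Step 1: the eigenvalues.** The neighbor graph is connected, because exchanging a unit treated only in $w$ with a unit treated only in $v$ brings $w$ closer to $v$. The graph also contains a triangle: fix $n_t-1$ treated units and give the last treatment to any of three other units.

Suppose that $Pf=\beta f$ with $f\neq0$ real and $|\beta|\ge1$. If $w$ maximizes $|f|$, the equality $\beta f(w)=\sum_vP(w,v)f(v)$ forces $f(v)=\beta f(w)$ at every neighbor $v$. The neighbors therefore maximize $|f|$ too, and by connectedness this relation holds along every edge. Going around a triangle gives $\beta^3=1$. So $\beta=1$ and $f$ is constant, which proves the claims about the eigenvalues.

**Step 2: the rate.** In the inner product above, $\mu-\pi$ is orthogonal to $\pi$ and has norm $\chi(\mu)$. The Cauchy–Schwarz inequality and the spectral theorem give

$$
\|\mu P^t-\pi\|_1\le\chi(\mu P^t)\le\lambda(P)^t\chi(\mu).\qquad\square
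$$

### A.2 Proof of Theorem 3.2

Fix a state in $\mathcal W_a$. A finite irreducible chain visits it infinitely often, and each visit has the same positive chance of acceptance. So the algorithm stops almost surely from every start.

Let $F(w,\cdot)$ be the law of the output when the first state checked is $w$. Then $F$ is a stochastic matrix and $\mathrm{Law}(W_{\rm out})=\mu KF$. Either the first check succeeds, or the chain moves by $K$ and the procedure begins again. Therefore

$$
F=H+(I-H)KF .
$$

Multiply on the left by $\pi$, and use $\pi K=\pi$ and (2):

$$
\pi F=p_*U+\pi F-p_*UKF .
$$

Thus $UKF=U$. A stochastic matrix does not increase the $\ell^1$ norm of a row vector, so

$$
\|\mu KF-U\|_1=\|(\mu K-UK)F\|_1\le\|\mu K-UK\|_1.\qquad\square
$$

### A.3 Proof of Corollary 3.3

For candidates from $\pi$, apply Theorem 3.2 with every row of $K$ equal to $\pi$. Then $\mu K=UK=\pi$, so the output has law $U$.

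For candidates from $\mu_N=\mu_0Q^N$, summing over the number of rejections shows that the output has law $\mu_NH/\|\mu_NH\|_1$. By (1) and (2), $\mu_NH\to p_*U$, so this law tends to $U$. $\square$

### A.4 Proof of Theorem 3.4

**Part (a).** By (1), all sufficiently high powers of $P$ have positive entries, so $K=P^s$ is irreducible. By (2), $U(w)\le\pi(w)/p_*$ for every $w$, and hence $\chi(U)^2\le\sum_wU(w)^2/\pi(w)\le1/p_*$. Theorem 3.2, the triangle inequality and (1) now give

$$
d_{TV}\bigl(\mathrm{Law}(W_{\rm out}),U\bigr)
\le d_{TV}(\mu_0P^{L+s},\pi)+d_{TV}(UP^s,\pi)
\le\frac{\lambda^s}{2}\left(\lambda^L\rho+\frac1{\sqrt{p_*}}\right).
$$

**Part (b).** Here $\lambda=1-\gamma$. Condition (i) gives $\lambda^L\rho\le e^{-\gamma L}\rho\le R\le R/p_*$. Condition (ii) gives $0<q<1$ and puts the denominator of $R^2$ in $(0,1]$. Hence

$$
R^2\ge q^{-2}-1\ge1-q\ge p_*,
$$

so $1/\sqrt{p_*}\le R/p_*$ as well. By (4) and condition (iii),

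$$
d_{TV}\bigl(\mathrm{Law}(W_{\rm out}),U\bigr)\le\frac{\lambda^sR}{p_*}\le\frac{2\delta}{p_*}=\frac{\epsilon}{1+\epsilon}.\qquad\square
$$

## B Additional Result: The Non-Lazy Chain

LZZ prove their finite-time theorem for $Q_{\rm lazy}$ and remark, without proof, that the same conditions suffice for $Q$. This needs control of the negative eigenvalues of $Q$, which we supply here. Nothing in Appendix A depends on this section.

**Proposition B.1.** *We have $\lambda(Q)\le\lambda(Q_{\rm lazy})$. Consequently Theorem 3.4(b) also holds for $P=Q$, with the same $\gamma$ and the same conditions.*

*Proof.* Let $\beta_2$ and $\beta_{\min}$ be the second largest and the smallest eigenvalues of $Q$. Since $\lambda(Q_{\rm lazy})=(1+\beta_2)/2\ge\beta_2$, it suffices to show that $\beta_2\ge0$ and $\beta_{\min}\ge-1/2$. Write $\langle f,g\rangle=\sum_w\pi(w)f(w)g(w)$, an inner product for which $f\mapsto Qf$ is self-adjoint.

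As $n_t,n_c\ge2$, there are two distinct assignments that are not neighbors. Take $f\ne0$ supported on them with $\langle f,1\rangle=0$. Then $\langle f,Qf\rangle=\sum_w\pi(w)Q(w,w)f(w)^2\ge0$, so $\beta_2\ge0$.

The matrix $m(w,v)=\min\{\pi(w),\pi(v)\}$ is positive semidefinite, because it is the Gram matrix of the indicators of the intervals $[0,\pi(w)]$. For a set $A$ of $n_t-1$ units, let $C_A$ be the set of assignments that treat all of $A$. Each assignment belongs to $n_t$ of these sets. Two distinct assignments share exactly one such set if they are neighbors, and none otherwise. Therefore, for every real $f$,

$$
\begin{aligned}
0&\le\sum_A\sum_{w,v\in C_A}m(w,v)f(w)f(v)\\
&=n_t\langle f,f\rangle+\sum_w\sum_{v\sim w}m(w,v)f(w)f(v)\\
&\le n_t\langle f,f\rangle+n_tn_c\langle f,Qf\rangle .
\end{aligned}
$$

The last step uses $Q(w,w)\ge0$. Thus $\beta_{\min}\ge-1/n_c\ge-1/2$. The second assertion follows because the right side of (4) increases with $\lambda$. $\square$

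## C Additional Related Work

### C.1 Chains of Accepted States

A Markov chain observed only on a subset has as its stationary distribution the original one conditioned on that subset (Aldous and Fill, 2002, Section 2.7.1). This is closely tied to the recurrence formula of Kac (1947), which Douc et al. (2022) use to construct samplers.

The work closest to our argument is Andral et al. (2024). Their *rejection kernel* is the matrix $KF$ of Appendix A.2, and their Proposition 1 is the identity $UKF=U$ on a general state space. They go on to prove limit theorems for a long sequence of retained states. A rerandomized experiment keeps only the first accepted state, and Theorem 3.2 is the consequence of the identity that this setting needs.

### C.2 Spectral Bounds

The maximum principle and inequality (1) in Appendix A.1 are standard; see Diaconis and Stroock (1991) and Levin and Peres (2017, Chapter 12). The $\chi^2$ contraction used there is also Lemma A.4 of LZZ, and it is the one lemma of theirs that has a counterpart in our proof. Appendix B combines two familiar devices: the positivity of the Metropolized independence sampler (Liu, 1996), and the use of a clique decomposition to bound the least eigenvalue of a graph.
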